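\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[square]{natbib}
\usepackage{indentfirst}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rad}{\hat{\mathfrak{R}}_{\mathcal{S}}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vW}{\mathbf{W}}
\newcommand{\vY}{\mathbf{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{{\bm{\theta}}}

\title{\textbf{A Short Proof of the Rademacher Bound for Restricted Boltzmann Machines}\\
\textsc{exact likelihood and free hidden biases}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The restricted Boltzmann machine is a basic model of unsupervised learning. For $k$ visible units, $m$ hidden units and $n$ samples, Zhang stated in 2015 that its log-likelihood has empirical Rademacher complexity at most $m(B+W)\sqrt{2\ln(k)/n}$, where $B$ and $W$ bound the $\ell_1$-norms of the visible bias and of each weight column. We give a short, self-contained proof for every $k\ge2$, with the smaller factor $B+mW$. The proof writes each hidden unit as an average of absolute values. It accounts for the partition function and the unbounded hidden biases, which the original argument does not. The condition $k\ge 2$ is necessary.
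\end{abstract}

\section{Introduction}

A restricted Boltzmann machine (RBM) models binary data by coupling them to a layer of binary hidden variables. The model goes back to \citet{Smolensky1986} and later became the unit from which deep belief networks are stacked \citep{Hinton2006}. It is fitted by maximizing the likelihood of unlabeled data, so the Rademacher complexity of its log-likelihood controls how much it can overfit.

\citet[Theorem 1]{Zhang2015} stated the bound quoted in the abstract, and we know of no later proof of it. The argument there splits the unnormalized log-likelihood into hidden units and invokes the Ledoux--Talagrand contraction lemma and Massart's lemma. It has three gaps. First, $\ln Z_\bt$ is discarded because it does not depend on the data, although it depends on the parameters over which the supremum is taken. Second, a free bias $c\in\mathbb{R}$ is assigned complexity zero, although the class of all constants has infinite complexity. Third, an $\ell_\infty$-norm is treated as a maximum of $k$ linear forms instead of $2k$. The stated bound is in fact false for $k=1$ (Remark 1 below).

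Our ingredients have precedents. \citet{Martens2013} view the unnormalized RBM log-likelihood as a softplus network and compare it with a piecewise linear one. Closest in method, \citet{Li2020} bound Rademacher complexities by expanding activations, softplus included, into rectified linear units; their bound grows with the biases. Such expansions with bounded thresholds appear in \citet{Klusowski2018}. Recently \citet{Khoo2026} applied Rademacher complexity to a different RBM problem, the number of samples needed in variational inference.

Our aim is to prove Zhang's bound, with its constant and for all $k\geq2$, as simply as possible. One identity (Lemma 3) does most of the work. It replaces the hidden biases by bounded thresholds and the partition function by a number in a bounded interval. It also leaves the absolute value as the only nonlinearity, so that the contraction lemma reduces to $\max(P,Q)+\min(P,Q)=P+Q$. We assume nothing beyond the inequalities of Jensen and H\"older.

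\section{Preliminaries}

We first recall the measure of complexity.

\paragraph{Definition 1.}
{\em Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. On a data set $\mathcal{S}=(\vx^{(1)},\dots,\vx^{(n)})$, a class $\mathcal{F}$ of real functions has empirical Rademacher complexity
\[
\Rad(\mathcal{F})=\frac1n\,\E_\sigma\sup_{f\in\mathcal{F}}\sum_{i=1}^n\sigma_if(\vx^{(i)}).
\]}

Three rules follow at once, because the sum is linear in $f$ and has mean zero for fixed $f$. The complexity of a sum of classes is at most the sum of their complexities. Enlarging a class by averages of its members does not change the complexity. Neither does adding one fixed constant to every member.

We now define the model.

\paragraph{Definition 2.}
{\em An RBM with $k\ge1$ visible and $m\ge1$ hidden units has parameters $\bt=(\vc,\vb,\vW)\in\mathbb{R}^m\times\mathbb{R}^k\times\mathbb{R}^{k\times m}$. It gives $\vx\in\{0,1\}^k$ the probability
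\[
p_\bt(\vx)=\frac1{Z_\bt}\sum_{\vh\in\{0,1\}^m}\exp\left(\vb^\top\vx+\vc^\top\vh+\vx^\top\vW\vh\right),
\]
where $Z_\bt$ makes the total mass one. With $\vW_j$ denoting column $j$ of $\vW$, we write $\Rad(\ln p_\bt)$ for the complexity of the class
\[
\left\{\ln p_\bt:\ \|\vb\|_1\le B,\ \max_j\|\vW_j\|_1\le W,\ \vc\in\mathbb{R}^m\right\}.
\]}

\section{Rademacher Complexity}

Put $\phi(t)=\ln(1+e^t)$. Summing over the hidden units gives
\begin{equation}\label{LL}
\ln p_\bt(\vx)=\vb^\top\vx+\sum_{j=1}^m\phi(\vW_j^\top\vx+c_j)-\ln Z_\bt .
\end{equation}
We use the centered coordinates $\vs=2\vx-\one\in\{-1,1\}^k$, and set
\[
\vY=\sum_{i=1}^n\sigma_i\vs^{(i)},\qquad M=\E\|\vY\|_\infty,\qquad D=\E\Big|\sum_{i=1}^n\sigma_i\Big|.
\]
Each coordinate $Y_l$ has the same symmetric distribution as $\sum_i\sigma_i$. For $r\ge0$, linear functions and constants have the complexities
\begin{equation}\label{basic}
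n\Rad\{\vw^\top\vs:\|\vw\|_1\le r\}=rM,\qquad
n\Rad\{-\tau:0\le\tau\le r\}=\frac{rD}{2}.
\end{equation}
The first is the duality of $\ell_1$ and $\ell_\infty$. The second holds because the negative part of $\sum_i\sigma_i$ has mean $D/2$.

\paragraph{Lemma 1.}
{\em If $k\ge2$, then $M+D\le2\sqrt{2n\ln k}$.}

\begin{proof}
We use the usual exponential moment argument \citep{Massart2000}. For $t>0$, Jensen's inequality gives
\[
e^{tM}\le\sum_{l=1}^k\E\left(e^{tY_l}+e^{-tY_l}\right)=2k(\cosh t)^n\le2k\,e^{nt^2/2}.
\]
Taking $t=\sqrt{2\ln(2k)/n}$ yields $M\le\sqrt{2n\ln(2k)}$. Since $D\le\sqrt n$,
\[
\frac{M+D}{\sqrt{2n\ln k}}\le\sqrt{1+\frac{\ln2}{\ln k}}+\frac1{\sqrt{2\ln k}}.
\]
The right side decreases in $k$ and is below $1.28+0.68<2$ at $k=3$. For $k=2$, we use $2D=\E(|Y_1|+|Y_2|)$ and Cauchy--Schwarz:
\[
M+D=\E\left[\tfrac32\max_l|Y_l|+\tfrac12\min_l|Y_l|\right]\le\sqrt{\tfrac52\,\E\|\vY\|_2^2}=\sqrt{5n}.
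\]
This suffices because $5<8\ln2$.
\end{proof}

The next lemma is a special case of the contraction principle of \citet{Ledoux1991}. We keep their scheme of treating one sample at a time, but for the absolute value each step is immediate.

\paragraph{Lemma 2.}
{\em A uniformly bounded class $\mathcal{F}$ satisfies $\Rad\{|f|:f\in\mathcal{F}\}\le\Rad(\mathcal{F})$.}

\begin{proof}
Write $f_i=f(\vx^{(i)})$. We remove the bars from $\E\sup_f\sum_i\sigma_i|f_i|$ one at a time. At index $i$, condition on the other signs and let $u(f)$ be the sum of the other terms. Put $P=\sup_f(u(f)+f_i)$ and $Q=\sup_f(u(f)-f_i)$. Then
\[
\sup_f\big(u(f)+|f_i|\big)+\sup_f\big(u(f)-|f_i|\big)\le\max(P,Q)+\min(P,Q)=P+Q.
\]
So replacing $|f_i|$ by $f_i$ does not decrease the average over $\sigma_i$.
\end{proof}

\paragraph{Lemma 3.}
{\em Let $\|\vb\|_1\le B$, $\max_j\|\vW_j\|_1\le W$ and $\vc\in\mathbb{R}^m$, and put $\va=2\vb+\sum_j\vW_j$. There are random variables $T_j\in[-W,W]$ and a number $\lambda\in[0,\,2B+3mW]$ such that, for all $\vx\in\{0,1\}^k$,
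\begin{equation}\label{rep}
4\ln\left(2^kp_\bt(\vx)\right)=\va^\top\vs+\sum_{j=1}^m\E\left|\vW_j^\top\vs-T_j\right|-\lambda .
\end{equation}}

\begin{proof}
Let $L$ be a logistic random variable, so that $\Pr(L\le u)=\phi'(u)$ and $\E L=0$. Then
\begin{equation}\label{soft}
2\phi(t)=2\int_{-\infty}^t\Pr(L\le u)\,du=2\,\E\max(t-L,0)=t+\E|t-L|.
\end{equation}
Take $t=\vW_j^\top\vx+c_j$. Then $2t=\vW_j^\top\vs+\gamma_j$ with $\gamma_j=\vW_j^\top\one+2c_j$. Setting $U_j=2L-\gamma_j$, we get
\[
4\phi(\vW_j^\top\vx+c_j)=\vW_j^\top\vs+\gamma_j+\E\left|\vW_j^\top\vs-U_j\right|.
\]
Let $T_j$ be the point of $[-W,W]$ nearest to $U_j$. As $\vW_j^\top\vs$ lies in this interval,
\[
\left|\vW_j^\top\vs-U_j\right|=\left|\vW_j^\top\vs-T_j\right|+|T_j-U_j|,
\]
and the last term does not involve $\vs$. Substituting into \eqref{LL} proves \eqref{rep} with some constant $\lambda$.

To locate $\lambda$, write the right side of \eqref{rep} as $G(\vs)-\lambda$. Since $p_\bt$ sums to one, $e^{\lambda/4}$ is the mean of $e^{G(\vs)/4}$ over $\{-1,1\}^k$. Now $G\le\|\va\|_1+2mW\le2B+3mW$, which gives the upper bound. Also $G(\vs)\ge\va^\top\vs$, which has mean zero, so $\lambda\ge0$ by Jensen's inequality.
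\end{proof}

\paragraph{Theorem 1.}
{\em Let $k\ge2$, and let $\mathcal{S}$ be any data set of $n$ points in $\{0,1\}^k$. For RBMs with $m$ hidden units, $\|\vb\|_1\le B$, $\max_j\|\vW_j\|_1\le W$ and arbitrary $\vc\in\mathbb{R}^m$,
\[
\Rad(\ln p_\bt)\le(B+mW)\sqrt{\frac{2\ln k}{n}}\le m(B+W)\sqrt{\frac{2\ln k}{n}}.
\]}

\begin{proof}
Each of the $m$ expectations in \eqref{rep} is an average of members of
\[
\mathcal{V}=\left\{|\vw^\top\vs-\tau|:\ \|\vw\|_1\le W,\ 0\le\tau\le W\right\}.
\]
Negative thresholds are covered because $(\vw,\tau)$ and $(-\vw,-\tau)$ give the same function. Lemma 2 and \eqref{basic} give $n\Rad(\mathcal{V})\le W(M+D/2)$. We bound the other two terms of \eqref{rep} by \eqref{basic} and drop the fixed constant $4\ln 2^k$:
\begin{align}
4n\Rad(\ln p_\bt)&\le(2B+mW)M+mW\Big(M+\frac D2\Big)+(2B+3mW)\frac D2\notag\\
&=2(B+mW)M+(B+2mW)D\notag\\
&\le2(B+mW)(M+D).\label{data}
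\end{align}
Lemma 1 completes the proof.
\end{proof}

\section{Rademacher Complexity with Extreme or Fixed Biases}

The following two remarks are not needed for Theorem 1. The first shows that the factor $B+mW$ has the right order and that $k=1$ must be excluded.

\paragraph{Remark 1.}
{\em Put $A=B+mW$. For every $k\ge1$ and every data set,
\[
\frac{AM}{2n}\le\Rad(\ln p_\bt)\le\frac{AM}{n}.
\]
In particular, for $k=1$ and $A>0$ the complexity lies in $(0,A/\sqrt n\,]$, whereas $\ln k=0$.}

\begin{proof}
Inequality \eqref{data} holds for all $k\geq1$, and $D\le M$. This gives the upper bound. For the lower bound, choose a sign $\epsilon$ and a coordinate vector $\mathbf{e}_l$. Set $\vb=\epsilon B\mathbf{e}_l$ and $\vW_j=\epsilon W\mathbf{e}_l$, and let every $c_j\to+\infty$. Then
\[
\ln p_\bt(\vx)\longrightarrow\frac{\epsilon As_l}{2}-\ln\left(2^k\cosh\frac A2\right).
\]
The constant is the same for all $2k$ choices, so these limits form a class of complexity $AM/(2n)$. The supremum over $\bt$ dominates each limit. Finally, for $k=1$ we have $M=D\in(0,\sqrt n\,]$.
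\end{proof}

The calculation in \citet{Zhang2015} concerns only the unnormalized part $F_\bt=\ln p_\bt+\ln Z_\bt$. With $\vc$ free, this class contains all positive constants (take $\vb=0$ and $\vW=0$), so its complexity is infinite. With $\vc$ fixed, the bound holds for it too. The case $\vb=0$, $\vc=0$ is the one used in that paper's analysis of contrastive divergence, which we do not otherwise revisit.

\paragraph{Remark 2.}
{\em For each fixed $\vc$, Theorem 1 also holds with $F_\bt$ in place of $\ln p_\bt$.}

\begin{proof}
Let $K=\E\|\sum_i\sigma_i\vx^{(i)}\|_\infty$. Since $\vx=(\vs+\one)/2$, we have $K\le(M+D)/2$. Apply \eqref{soft} to each hidden unit and move the expectation over $L$ outside the supremum, which can only increase the result. For each value of $L$, the shift $c_j-L$ is a fixed constant. By Lemma 2, each unit therefore contributes at most $\frac12WK+\frac12WK$ to $n\Rad(F_\bt)$. The visible bias contributes $BK$. Hence $n\Rad(F_\bt)\le(B+mW)(M+D)/2$, and Lemma 1 applies.
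\end{proof}

\section{Future Direction}

Remark 1 leaves a factor of two. What is the best constant in its upper bound? Does an identity like \eqref{rep} exist for deep Boltzmann machines, where the sum over hidden units no longer factorizes? Can the objective used in contrastive divergence be handled in the same elementary way?

\end{document}
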